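\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\wrt}{\,\mathrm d}
\newcommand{\smin}{\sigma_{\min}}

\title[Worst-case Vandermonde matrices]{On the worst-case smallest singular value of square and tall Vandermonde matrices with separated nodes on the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An $n\times n$ Vandermonde matrix with $\eps$-separated nodes on the unit circle can have an exponentially large inverse. Shah and Urschel found the worst-case exponential rate, with upper and lower bounds that differ by a factor of order $\sqrt n$. We solve the underlying extremal problem exactly. For every feasible separation and every number of columns $2\le m\le n$, the smallest singular value is minimized by consecutive nodes at spacing $\eps$ and, up to rotation, by no other set of nodes. For square matrices we evaluate this worst case asymptotically, constant included, as $n\to\infty$ with the slack $r=2\pi/\eps-n$ either tending to infinity or fixed. In particular, the largest condition number of a submatrix of the $N\times N$ Fourier matrix with contiguous columns is $(1+O(1/N))\,e^{2GN/\pi}/\sqrt{8N}$, where $G$ is Catalan's constant. The extremal result is a special case of a theorem on weighted $L^p$ sampling inequalities, $1<p<\infty$, in which each gap has its own lower bound.
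\end{abstract}

\maketitle

\section{Introduction}

For nodes $z_1,\ldots,z_n$ on the unit circle $\mathbb S^1$, the Vandermonde matrix
\[
V_m(z_1,\ldots,z_n)=\big(z_j^{k}\big)_{1\le j\le n,\ 0\le k<m}\in\C^{n\times m}
\]
sends the coefficients of a polynomial of degree less than $m$ to its values at the nodes. Its smallest singular value $\smin$ governs the stability of trigonometric interpolation, least squares fitting and super-resolution. We write $V=V_n$ in the square case. The nodes are \emph{$\eps$-separated} if the arc length between any two of them is at least $\eps$. For $0<\eps\le2\pi/n$, put
\[
N=\frac{2\pi}{\eps},\qquad r=N-n,\qquad \Phi=\frac4\eps\int_0^{\frac{n\eps}{4}}\log\cot t\wrt t .
\]
Neither $N$ nor the \emph{slack} $r\ge0$ has to be an integer. Let $M(n,\eps)$ be the maximum of the spectral norm $\|V(z_1,\ldots,z_n)^{-1}\|$ over all $\eps$-separated nodes.

If $m$ exceeds $N$ by a fixed factor, then separation alone makes $V_m$ well conditioned \cite{Mo,AB}. Square matrices lie on the other side of this threshold, where Moitra \cite{Mo} and Barnett \cite{Ba} proved that exponential ill-conditioning occurs. The exact rate is due to Shah and Urschel \cite[Theorem 1.1]{SU}. When $n\eps$ stays in a compact subset of $(0,2\pi)$, their theorem gives
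\begin{equation}\label{eq:SU}
c\,\frac{e^{\Phi}}{n}\le M(n,\eps)\le C\,\frac{e^{\Phi}}{\sqrt n},
\end{equation}
with the lower bound coming from the equispaced nodes $z_j=e^{ij\eps}$. This leaves open which nodes are worst and what the correct power of $n$ is. For bounded $r$, their error term is as large as their main term. Our first theorem identifies the worst nodes for every $n$ and $\eps$, and it also covers tall matrices.

\begin{theorem}\label{thm:main}
Let $2\le m\le n$ and $0<\eps\le 2\pi/n$, and let $z_1,\ldots,z_n\in\mathbb S^1$ be $\eps$-separated. Then
\[
\smin\big(V_m(z_1,\ldots,z_n)\big)\ge\smin\big(V_m(e^{i\eps},e^{2i\eps},\ldots,e^{in\eps})\big),
\]
with equality if and only if $\{z_1,\ldots,z_n\}$ is a rotation of $\{e^{i\eps},\ldots,e^{in\eps}\}$.
\end{theorem}

The square of the right-hand side is the least eigenvalue of the $m\times m$ Toeplitz matrix with entries $\sin\frac{n(k-l)\eps}{2}\big/\sin\frac{(k-l)\eps}{2}$, so the worst case can be computed from one explicit matrix. Our second theorem evaluates it for $m=n$.

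\begin{theorem}\label{thm:asym}
\textup{(a)} If $n\ge1$ and $r\ge1$, then, with an absolute implied constant,
\[
\log M(n,\eps)=\frac4\eps\int_0^{\frac{n\eps}{4}}\log\cot t\wrt t-\log N-\frac32\log2+O\Big(\frac1n+\frac1r\Big).
\]
\textup{(b)} If $r\ge0$ is fixed and $n\to\infty$, then
\[
\sqrt N\,M(n,\eps)\sim
\begin{cases}
(1-\sin\pi r)^{-1/2}, & 0\le r<\frac12,\\[1ex]
\dfrac{2\sqrt2}{\pi^2}\log N, & r=\frac12,\\[2ex]
(2\pi)^{1-r}\dfrac{\Gamma(2r-1)}{\Gamma(r)^3}\,N^{r-1/2}, & r>\frac12 .
\end{cases}
\]
\end{theorem}

Thus the lower bound in \eqref{eq:SU} has the correct order. Part (b) is related to Kadec's $1/4$ theorem, because $\eps$-separated nodes lie within $r/2$ grid steps of a rotated copy of the $n$th roots of unity. For $r<\frac12$, the upper bound in (b) already follows from the discrete form of that theorem \cite{YT}. For $\frac12\le r<1$, the perturbation estimate of Chen, Lin and Zhang \cite[Theorem 1.4]{CLZ}, which applies to a larger class of nodes, gives $\sqrt N M(n,\eps)=O_r(N^{2r-1}\log N)$. By (b), this has the right order for separated nodes at $r=\frac12$, and is too large by more than $N^{r-1/2}$ for $\frac12<r<1$.

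The proof of Theorem \ref{thm:main} rotates a block of nodes together with some of the zeros of an extremal polynomial. This variation is the \emph{relative translation} of Abreu and Speckbacher \cite{AS}, who introduced it to prove the Donoho--Stark conjecture on sets of optimal concentration. It has been adapted to $L^1$ and $L^p$ in \cite{Ar,GT}. Those papers optimize over sets of prescribed measure, so an optimal set is a level set and the second variation reduces to boundary terms. A separated set of nodes has no such description. Our contribution is to show that the one-sided optimality conditions of the separation constraints determine the sign instead (Lemma \ref{lem:first}). For Theorem \ref{thm:asym} we refine the approach of \cite{SU} through Lagrange polynomials and logarithmic potentials.

Now let $N$ be an integer and let $F=(e^{2\pi ijk/N})_{j,k=0}^{N-1}$ be the Fourier matrix. For nonempty index sets $S$ and $T$, let $F_{S,T}$ be the submatrix with rows $S$ and columns $T$, and let $\kappa(F_{S,T})$ be the ratio of its extreme singular values. We call an index set \emph{contiguous} if it consists of consecutive residues modulo $N$.

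\begin{corollary}\label{cor:fourier}
Let $S$ be arbitrary, let $T$ be contiguous, and suppose that $\alpha=\max(|S|,|T|)/N<1$. Then
\[
\log\kappa(F_{S,T})\le\frac{2N}{\pi}\int_0^{\frac{\alpha\pi}{2}}\log\cot t\wrt t-\frac12\log N-\frac32\log2+O\Big(\frac{1}{\alpha(1-\alpha)N}\Big).
\]
If $S$ is also contiguous, $|S|=|T|$ and $\alpha\ge\alpha_0>0$, then equality holds, with an implied constant depending only on $\alpha_0$.
\end{corollary}

\begin{corollary}\label{cor:max}
Let $G$ be Catalan's constant. The maximum of $\kappa(F_{S,T})$ over all $S$ and all contiguous $T$ is
\[
\frac{e^{2GN/\pi}}{\sqrt{8N}}\big(1+O(1/N)\big).
\]
\end{corollary}

Shah and Urschel asked for the constant term in the contiguous square case, and their experiments suggested a value near $1.04$. Corollary \ref{cor:fourier} shows that its modulus is $\frac32\log2=1.0397\ldots$ and that it enters with a minus sign.

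\begin{remark}
The hypothesis $m\le n$ in Theorem \ref{thm:main} cannot be dropped. For $n=2$, $m=3$ and $\eps=2\pi/3$, the equispaced nodes give $\smin=\sqrt3$, while the nodes $\pm1$ give $\smin=\sqrt2$. Also, the theorem concerns $\smin$ only. We do not claim that equispaced nodes maximize $\kappa$ among all separated nodes.
\end{remark}

As noted in \cite{SU}, a bound in terms of the minimum gap is spoiled by a single close pair of nodes. Our argument allows a separate lower bound for each gap. It also allows weights and other norms.

\begin{theorem}\label{thm:general}
Let $2\le m\le n$ and $1<p<\infty$. Let $w_1,\ldots,w_n$ and $\eps_1,\ldots,\eps_n$ be positive, with $\sum_j\eps_j\le2\pi$. Let $\Theta$ be the set of $\theta\in\mathbb R^n$ satisfying
\begin{equation}\label{eq:gaps}
\theta_{j+1}-\theta_j\ge\eps_j\quad(1\le j\le n),\qquad\text{where }\theta_{n+1}=\theta_1+2\pi .
\end{equation}
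With $f$ ranging over nonzero complex polynomials of degree less than $m$, define
\[
\Lambda_p(\theta)=\min_{f}\ \frac{\sum_{j=1}^n w_j|f(e^{i\theta_j})|^p}{\frac1{2\pi}\int_0^{2\pi}|f(e^{ix})|^p\wrt x}.
\]
At every local minimum of $\Lambda_p$ on $\Theta$, at most one of the inequalities \eqref{eq:gaps} is strict.
\end{theorem}

\begin{remark}
The best constant in the lower Marcinkiewicz--Zygmund inequality on $\Theta$ is therefore attained at one of $n$ explicit configurations. Taking $m=n$, equal weights and equal $\eps_j$, and letting $p\to\infty$ in $\Lambda_p^{1/p}$, we find that the nodes $e^{ij\eps}$ also maximize the Lebesgue constant on $\mathbb S^1$ among $\eps$-separated nodes.
\end{remark}

Section \ref{sec:extremal} contains the proofs of Theorems \ref{thm:general} and \ref{thm:main}. Section \ref{sec:lagrange} compares the Lagrange polynomials of equispaced nodes with a logarithmic potential. Section \ref{sec:proofs} proves Theorem \ref{thm:asym} and the two corollaries.

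\section{Vandermonde singular values and extremal nodes}\label{sec:extremal}

Fix a local minimum $\theta$ of $\Lambda_p$ on $\Theta$ and put $\lambda=\Lambda_p(\theta)$. Let $\mathcal T$ be the space of functions $v(x)=e^{-i(m-1)x/2}f(e^{ix})$ with $\deg f<m$, and define
\[
E(\theta',v)=\sum_{j=1}^nw_j|v(\theta'_j)|^p-\frac{\lambda}{2\pi}\int_0^{2\pi}|v(x)|^p\wrt x .
\]
Then
\begin{equation}\label{eq:nonneg}
E(\theta',v)\ge0\qquad\text{for all }v\in\mathcal T\text{ and all }\theta'\in\Theta\text{ near }\theta .
\end{equation}
Call a nonzero $v$, or the corresponding $f$, \emph{extremal} if $E(\theta,v)=0$. We first move the zeros of an extremal polynomial onto the circle, using an averaging device of de Bruijn \cite{dB}.

\begin{lemma}\label{lem:zeros}
There are real $a_1,\ldots,a_{m-1}$ such that $u(x)=\prod_{l=1}^{m-1}\sin\frac{x-a_l}{2}$ is extremal.
\end{lemma}

\begin{proof}
Let $f$ be extremal. After multiplying by a power of $z$, we may assume $\deg f=m-1$. Suppose $f=(z-\gamma)g$ with $|\gamma|\ne1$. For $|\zeta|=1$, put
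\[
f_\zeta(z)=\big((z-\gamma)+\zeta(1-\bar\gamma z)\big)g(z).
\]
The first factor has degree one, and its root $(\gamma-\zeta)/(1-\zeta\bar\gamma)$ lies on $\mathbb S^1$. For $z\in\mathbb S^1$ we have $|z-\gamma|=|1-\bar\gamma z|$, so the average of $|f_\zeta(z)|^p$ over $\zeta$ is $c_p|f(z)|^p$, with $c_p$ depending only on $p$. The values of $E(\theta,\cdot)$ corresponding to the $f_\zeta$ are thus nonnegative with average zero, and some $f_\zeta$ is extremal. Repeating this step puts all the zeros on $\mathbb S^1$.
\end{proof}

Fix this $u$ and put $\varphi=|u|^p$, which is continuously differentiable because $p>1$. Suppose, for a contradiction, that two of the inequalities \eqref{eq:gaps} are strict. After a cyclic relabeling, they have indices $k$ and $n$, where $1\le k<n$. They cut the nodes into two blocks, which span disjoint arcs:
\[
I_1=\{1,\ldots,k\},\quad I_2=\{k+1,\ldots,n\},\qquad J_1=[\theta_1,\theta_k],\quad J_2=[\theta_{k+1},\theta_n].
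\]

\begin{lemma}\label{lem:first}
Let $q\in\{1,2\}$ and let $g$ be nonincreasing on $J_q$. Then
\[
\sum_{j\in I_q}w_j\varphi'(\theta_j)g(\theta_j)\le0 .
\]
\end{lemma}

\begin{proof}
By symmetry, take $q=1$. Put $s_l=\sum_{j\le l}w_j\varphi'(\theta_j)$ for $l\le k$. Decreasing $\theta_1,\ldots,\theta_l$ by a common small amount shrinks only the $n$th gap, so the configuration remains in $\Theta$. Hence $s_l\le0$ by \eqref{eq:nonneg}. The whole block can move in both directions, so $s_k=0$. Summation by parts gives
\[
\sum_{j=1}^kw_j\varphi'(\theta_j)g(\theta_j)=\sum_{l=1}^{k-1}s_l\big(g(\theta_l)-g(\theta_{l+1})\big)\le0. \qedhere
\]
\end{proof}

Write $u=u_1u_2$, where $u_1$ is the product of the factors with $a_l\in J_1$ modulo $2\pi$, and $u_2$ is the product of the others. Either product may be empty. Then $u_2$ has no zero on $J_1$, and $u_1$ has no zero on $J_2$. Put $\varphi_q=|u_q|^p$. Let $\theta^t$ be obtained from $\theta$ by adding $t$ to $\theta_j$ for $j\in I_1$, and define
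\[
\mathcal E(t)=E\big(\theta^t,\,u_1(\cdot-t)\,u_2\big).
\]

\begin{lemma}\label{lem:second}
The function $\mathcal E$ is twice continuously differentiable near $0$, and
\[
\mathcal E''(0)=\sum_{j\in I_1}w_j(\varphi_1\varphi_2')'(\theta_j)+\sum_{j\in I_2}w_j(\varphi_1'\varphi_2)'(\theta_j).
\]
\end{lemma}

\begin{proof}
Put $Q(t)=\frac1{2\pi}\int_0^{2\pi}\varphi_1(x-t)\varphi_2(x)\wrt x$, so that
\[
\mathcal E(t)=\sum_{j\in I_1}w_j\varphi_1(\theta_j)\varphi_2(\theta_j+t)+\sum_{j\in I_2}w_j\varphi_1(\theta_j-t)\varphi_2(\theta_j)-\lambda Q(t).
\]
In the two sums, the factors that depend on $t$ are evaluated away from their zeros, so they are smooth. The functions $\varphi_1,\varphi_2$ are periodic and $C^1$. Differentiating $Q$ once, shifting the variable of integration and differentiating again shows that $Q$ is $C^2$, with $Q''(0)=-\frac1{2\pi}\int_0^{2\pi}\varphi_1'\varphi_2'\wrt x$.

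The real function $u_1'u_2'$ belongs to $\mathcal T$, and
\[
p\,\frac{\partial}{\partial s}\big|u+su_1'u_2'\big|^p\Big|_{s=0}=p^2|u|^{p-1}\operatorname{sgn}(u)\,u_1'u_2'=\varphi_1'\varphi_2' .
\]
Since $E(\theta,u+su_1'u_2')$ is minimal at $s=0$, it follows that
\[
-\lambda Q''(0)=\frac\lambda{2\pi}\int_0^{2\pi}\varphi_1'\varphi_2'\wrt x=\sum_{j=1}^nw_j\varphi_1'(\theta_j)\varphi_2'(\theta_j).
\]
Adding the second derivatives of the two sums gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $g_q=\varphi_q'/\varphi_q$. Away from the zeros of $u_q$,
\[
g_q'(x)=-\frac p4\sum_{l}\csc^2\frac{x-a_l}{2},
\]
where the sum runs over the factors of $u_q$. Thus $g_2$ is nonincreasing on $J_1$ and $g_1$ is nonincreasing on $J_2$. On $J_1$ we have $(\varphi_1\varphi_2')'=\varphi'g_2+\varphi g_2'$, and the symmetric identity holds on $J_2$. Lemmas \ref{lem:first} and \ref{lem:second} give
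\begin{equation}\label{eq:neg}
\mathcal E''(0)\le\sum_{j\in I_1}w_j\varphi(\theta_j)g_2'(\theta_j)+\sum_{j\in I_2}w_j\varphi(\theta_j)g_1'(\theta_j).
\end{equation}
No term on the right is positive, and we claim that one is negative. If $u_1$ is the empty product, then $u_2$ is not, since $m\ge2$. In this case $\varphi>0$ and $g_2'<0$ on $J_1$. The case where $u_2$ is the empty product is symmetric. If neither is empty, then $g_2'<0$ on $J_1$ and $g_1'<0$ on $J_2$, and $\varphi$ is positive at some node because $u$ has at most $m-1<n$ zeros modulo $2\pi$.

Therefore $\mathcal E''(0)<0$. But $\theta^t\in\Theta$ for small $t$ of either sign, so \eqref{eq:nonneg} gives $\mathcal E(t)\ge0=\mathcal E(0)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $p=2$, $w_j=1$ and $\eps_j=\eps$. By Parseval's identity, $\Lambda_2(\theta)=\smin(V_m(e^{i\theta_1},\ldots,e^{i\theta_n}))^2$. This function is continuous and rotation invariant, and $\Theta$ is compact modulo rotations, so a minimum exists. By Theorem \ref{thm:general}, every minimizer has at least $n-1$ gaps equal to $\eps$. These configurations are exactly the rotations of $\{e^{i\eps},\ldots,e^{in\eps}\}$.
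\end{proof}

\section{Equispaced Lagrange polynomials and the midpoint rule}\label{sec:lagrange}

From now on, $r>0$, $\eps\le\pi$, and $V$ is the square matrix with nodes
\[
z_j=e^{i\theta_j},\qquad\theta_j=\Big(j-\frac{n+1}2\Big)\eps,\qquad 1\le j\le n .
\]
By Theorem \ref{thm:main} (trivially for $n=1$), $M(n,\eps)=\|V^{-1}\|$. Put $a=n\eps/2$ and $\nu=\min(n,r)$, so that $\pi-a=r\eps/2$. The \emph{cells} $[\theta_j-\frac\eps2,\theta_j+\frac\eps2]$ tile $[-a,a]$. Let $\rho(y)$ be the distance from $y$ to $2\pi\Z$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$, as well as $c>0$, are absolute unless stated otherwise. Define
\[
P(z)=\prod_{j=1}^n(z-z_j),\qquad L_j(z)=\frac{P(z)}{(z-z_j)P'(z_j)},\qquad\omega_j=\frac1{|P'(z_j)|^2}.
\]
Norms of functions on $\mathbb S^1$ are taken in $L^2$ of normalized arc length. By Parseval's identity, $\|V^{-1}\|$ is the norm of the interpolation map $(c_j)\mapsto\sum_jc_jL_j$ from $\ell^2$ to $L^2$.

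The upper bound below is \cite[Lemma 2.2]{SU}. The lower bound is what allows us to find the constant.

\begin{lemma}\label{lem:sandwich}
We have $\frac14\|P\|^2\sum_j\omega_j\le\|V^{-1}\|^2\le\sum_j\|L_j\|^2$.
\end{lemma}

\begin{proof}
The right-hand side is the squared Frobenius norm. For the left-hand side, let $g(z)=P(z)/z$. Since $\operatorname{Re}\frac z{z-z_j}=\frac12$ on $\mathbb S^1$,
\[
\operatorname{Re}\big(P'(z_j)\langle L_j,g\rangle\big)=\tfrac12\|P\|^2 .
\]
Hence $\frac14\|P\|^4\sum_j\omega_j\le\sum_j|\langle L_j,g\rangle|^2\le\|V^{-1}\|^2\|P\|^2$.
\end{proof}

\subsection{The potential of an arc}
Let $\ell(y)=\log|2\sin\frac y2|$. For $b\in\{a,\pi-a\}$, define
\[
U_b(y)=\frac1\eps\int_{-b}^b\ell(y-t)\wrt t,\qquad W_b(y)=U_b(y)-U_b(0),\qquad s_b=\sqrt{\eps\tan\tfrac b2}.
\]

\begin{lemma}\label{lem:potential}
The following hold.
\begin{enumerate}
\item $U_a(\pi+x)=-U_{\pi-a}(x)$ and $W_b(\pi)=\Phi$. Consequently,
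\[U_a(\pi+x)-U_a(y)=\Phi-W_{\pi-a}(x)-W_a(y).\]
\item $s_b^2\asymp b^2/\nu$. For $|y|\le b/2$,
\[0\le W_b(y)-\frac{y^2}{2s_b^2}\lesssim\frac{y^4}{\nu s_b^4},\]
and $W_b(y)\ge c\nu$ for $b/2\le|y|\le\pi$.
\item If $b=\min(a,\pi-a)=\nu\eps/2$, then $e^{U_b(y)/\nu}\asymp b+\rho(y)$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first identity in (1) holds because $\ell$ has mean zero. Also, $W_a(\pi)=\frac1\eps\int_{-a}^a\log|\cot\frac t2|\wrt t=\Phi$, and the rest of (1) follows.

For (2), note that $\tan\frac b2\asymp b/(\pi-b)$ and $\nu\asymp b(\pi-b)/\eps$. The function $W_b$ is even, and $\eps W_b'(y)=\ell(y+b)-\ell(y-b)\ge0$ on $[0,\pi]$. For $|y|\le b/2$,
\[
W_b''(y)=\frac{\sin b}{\eps(\cos y-\cos b)}=\frac1{s_b^2}\bigg(1-\frac{\sin^2(y/2)}{\sin^2(b/2)}\bigg)^{-1}.
\]
The ratio of squared sines is at most $\frac12$ and is $O(y^2/b^2)$. Integrating twice gives the displayed bounds, and monotonicity gives the last claim.

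In (3), $U_b(y)/\nu$ is the mean of $\ell=\log\rho+O(1)$ over $[y-b,y+b]$. This mean is $\log\rho(y)+O(1)$ if $\rho(y)\ge2b$, and $\log b+O(1)$ otherwise.
\end{proof}

\subsection{$\log|P|$ as a midpoint sum for the potential}
Let
\[
D(y)=\ell(y)-\frac1\eps\int_{-\eps/2}^{\eps/2}\ell(y+t)\wrt t
\]
be the error of the midpoint rule on one cell. Then
\begin{equation}\label{eq:mid}
\log|P(e^{iy})|=U_a(y)+\sum_{k=1}^nD(y-\theta_k).
\end{equation}
Since $\ell=\log\rho+O(1)$ and $|\ell''|\lesssim\rho^{-2}$, we have
\begin{equation}\label{eq:D}
D(y)=\log\frac{\rho(y)}\eps+O(1)\ \text{ if }\rho(y)\le\eps,\qquad D(y)=O\Big(\frac{\eps^2}{\rho(y)^2}\Big)\ \text{ if }\rho(y)\ge\frac\eps2 .
\end{equation}
In particular, for $h\ge\frac12$, the nodes at distance at least $h\eps$ from $y$ contribute $O(1/h)$ to the sum in \eqref{eq:mid}.

\begin{lemma}\label{lem:mid}
The following hold for $1\le j\le n$.
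\begin{enumerate}
\item $\log|P(-e^{ix})|=U_a(\pi+x)+O(1/r)$ for $|x|\le(\pi-a)/2$.
\item $\log|P'(z_j)|=\log N+U_a(\theta_j)+O\big(1/\min(j,n+1-j)\big)$.
\item For all $y$,
\[
|P(e^{iy})|\lesssim e^{U_a(y)},\qquad|L_j(e^{iy})|\lesssim\frac{e^{U_a(y)-U_a(\theta_j)}}{N\,(\eps+\rho(y-\theta_j))}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (1), every node is at distance at least $(\frac r4+\frac12)\eps$ from $\pi+x$.

For (2), let $h=\min(j-1,n-j)$ and compare $\log|P'(z_j)|=\sum_{k\ne j}\ell(\theta_j-\theta_k)$ with $U_a(\theta_j)$ cell by cell. The nodes with $|k-j|>h$ are at distance at least $(h+1)\eps$ from $\theta_j$, so they contribute $O(1/(h+1))$ to the difference. For the other cells, write $\ell(y)=\log|y|+\psi(y)$ on $|y|\le(h+\frac12)\eps\le\pi$, where $\psi$ is smooth and $\psi(0)=0$. The midpoint error for $\psi$ is $O((h+1)\eps^2)=O(1/(h+1))$. By Stirling's formula, the term $\log|y|$ contributes
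\[
2\log h!-(2h+1)\big(\log(h+\tfrac12)-1\big)-\log\eps=\log\frac{2\pi}\eps+O\Big(\frac1{h+1}\Big).
\]

Finally, \eqref{eq:mid} and \eqref{eq:D} give $|P(e^{iy})|\lesssim e^{U_a(y)}\min(1,\rho(y-\theta_j)/\eps)$. Together with (2), this proves (3).
\end{proof}

\section{Proofs of Theorem \ref{thm:asym} and Corollaries \ref{cor:fourier} and \ref{cor:max}}\label{sec:proofs}

We treat three ranges of the slack. In the first two, we write points of the circle as $-e^{ix}$ with $|x|\le\pi$, and put $d=\rho(\pi+x-\theta_j)$.

\subsection{Slack satisfies $r\ge1$}
Here the two sides of Lemma \ref{lem:sandwich} agree up to a factor $e^{O(1/\nu)}$.

\begin{lemma}\label{lem:large}
If $r\ge1$, then $\|V^{-1}\|^2=\dfrac{e^{2\Phi}}{8N^2}\,e^{O(1/\nu)}$.
\end{lemma}

\begin{proof}
Call a point $x$ \emph{central} if $|x|\le(\pi-a)/2$, and an index $j$ central if $|\theta_j|\le a/2$. Put
\[
A=\frac1{2\pi}\int_{x\text{ central}}|P(-e^{ix})|^2\wrt x,\qquad B=\sum_{j\text{ central}}\omega_j .
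\]
We claim that
\begin{equation}\label{eq:AB}
A=e^{2U_a(\pi)}\,\frac{s_{\pi-a}}{2\sqrt\pi}\,e^{O(1/\nu)},\qquad
B=\frac{e^{-2U_a(0)}}{N^2}\,\frac{\sqrt\pi\,s_a}{\eps}\,e^{O(1/\nu)} .
\end{equation}
By Lemma \ref{lem:mid}(1) and (2), it suffices to integrate $e^{-2W_{\pi-a}}$ and to sum $e^{-2W_a}$ over the central ranges. For $|y|\le b/2$, Lemma \ref{lem:potential}(2) gives
\[
e^{-y^2/s_b^2}\ge e^{-2W_b(y)}\ge e^{-y^2/s_b^2}\Big(1-O\Big(\frac{y^4}{\nu s_b^4}\Big)\Big).
\]
The tails of this Gaussian beyond $b/2$ have relative size $O(e^{-c\nu})$. Since $s_a^2\ge n\eps^2/4$, Poisson summation shows that the sum of $e^{-y^2/s_a^2}$ over any translate of $\eps\Z$ is $\sqrt\pi s_a\eps^{-1}(1+O(e^{-cn}))$. The corresponding sums of $y^{2k}e^{-y^2/s_a^2}$ are $O(s_a^{2k+1}/\eps)$ for $k=1,2$. This proves \eqref{eq:AB} when $\nu$ exceeds an absolute constant. For bounded $\nu$, it holds because $W_b=O(1)$ on the central ranges, $\pi-a\asymp s_{\pi-a}$, and the number of central indices is $\asymp n\asymp s_a/\eps$.

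As $s_as_{\pi-a}=\eps$, we obtain $\frac14AB=\frac{e^{2\Phi}}{8N^2}e^{O(1/\nu)}$. Lemma \ref{lem:sandwich} now gives the lower bound.

For the upper bound we estimate $\sum_j\|L_j\|^2$. If $x$ and $j$ are both central, then $|x-\theta_j|\le\pi/2$, so
\[
|L_j(-e^{ix})|^2=\frac{\omega_j|P(-e^{ix})|^2}{4\cos^2\frac{x-\theta_j}2}=\frac14\,\omega_j|P(-e^{ix})|^2\big(1+O(x^2+\theta_j^2)\big).
\]
The Gaussian second moments are $O(s_a^2+s_{\pi-a}^2)=O(1/\nu)$. These pairs therefore contribute $\frac14AB(1+O(1/\nu))$.

For every other pair, $X:=W_{\pi-a}(x)+W_a(\theta_j)\ge c\nu$. Let $b=\nu\eps/2$. Put $y=\theta_j$ if $n\le r$, and $y=x$ otherwise. By Lemma \ref{lem:potential}(1), in both cases $\Phi-X=U_b(y')-U_b(y)$ for some $y'$ with $\rho(y'-y)=d$. Lemma \ref{lem:potential}(3) gives $e^{\Phi/\nu}\asymp1/b$, and hence
\[
e^{-X/\nu}\lesssim b\Big(1+\frac d{b+|y|}\Big).
\]
Since $e^{-X}\le e^{-c(\nu-1)}e^{-X/\nu}$, Lemma \ref{lem:mid}(3) yields
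\[
|L_j(-e^{ix})|\lesssim\frac{e^{\Phi}}N\,e^{-c\nu}\Big(\frac b{\eps+d}+\frac b{b+|y|}\Big).
\]
We square, integrate over $x$ and sum over $j$. The first fraction in parentheses gives at most $2nb^2/\eps\le\pi\nu^2$. The second gives at most $2\pi n=2\pi\nu$ if $n\le r$, and at most $2nb\le2\pi\nu$ otherwise. So the remaining pairs contribute $O(\nu^2e^{-2c\nu})\,e^{2\Phi}/N^2$, which is within the claimed error.
\end{proof}

\subsection{Slack is fixed and satisfies $r>\frac12$}
In this range the interpolation map is asymptotically of rank one, although its profile is no longer Gaussian.

\begin{lemma}\label{lem:fixed}
For fixed $r>\frac12$ and $n\to\infty$, we have $\|V^{-1}\|\sim\eps^{1-r}\,\Gamma(2r-1)/\Gamma(r)^3$.
\end{lemma}

\begin{proof}
Implied constants may depend on $r$. Put $\xi=\eps+|x|$ and $\eta_j=\eps+\pi-|\theta_j|$. Then $\eta_j\asymp|1+z_j|$ and $|\xi-\eta_j|\le d$. Lemmas \ref{lem:potential} and \ref{lem:mid} give
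\begin{equation}\label{eq:dom}
|P(-e^{ix})|\lesssim\xi^{-r},\qquad\omega_j\asymp\frac{\eta_j^{2r}}{N^2},\qquad|L_j(-e^{ix})|\lesssim\frac{(\eta_j/\xi)^r}{N(\eps+d)} .
\end{equation}
Let $\tilde L_j=-P/\big((1+z_j)P'(z_j)\big)$, so that $L_j-\tilde L_j=\frac{1+z}{1+z_j}L_j$. Put $\tau=\max(0,r-\frac32)$. Since $r-1>-\frac12$,
\[
\Big(\frac{\eta_j}\xi\Big)^{r-1}\lesssim N^{\tau}\max\bigg(\sqrt{\frac{\eta_j}\xi},\sqrt{\frac\xi{\eta_j}}\bigg)\le N^{\tau}\bigg(1+\frac d{\sqrt{\xi\eta_j}}\bigg).
\]
Therefore
\[
|(L_j-\tilde L_j)(-e^{ix})|\lesssim N^{\tau-1}\bigg(\frac1{\eps+d}+\frac1{\sqrt{\xi\eta_j}}\bigg).
\]
Each kernel in parentheses defines a map $\ell^2\to L^2$ of norm $O(\sqrt N\log N)$. For the first, this is Schur's test, as its integrals in $x$ are $O(\log N)$ and its sums in $j$ are $O(N\log N)$. The second has rank one and its norm is computed directly. Since $N^{\tau-1/2}\log N=o(N^{r-1})$, we conclude that
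\begin{equation}\label{eq:rankone}
\|V^{-1}\|=\|P\|\bigg(\sum_j\frac{\omega_j}{|1+z_j|^2}\bigg)^{1/2}+o(N^{r-1}).
\end{equation}

By Lemmas \ref{lem:mid}(2) and \ref{lem:potential}(1), $N^2\omega_j\sim(2\cos\frac{\theta_j}2)^{2r}$ uniformly for $\theta_j$ in compact subsets of $(-\pi,\pi)$. The terms near $\pm\pi$ are controlled by \eqref{eq:dom}, because $2r-2>-1$. Thus
\begin{equation}\label{eq:sum}
N\sum_j\frac{\omega_j}{|1+z_j|^2}\longrightarrow\frac1{2\pi}\int_{-\pi}^\pi\Big(2\cos\frac y2\Big)^{2r-2}\wrt y=\frac{\Gamma(2r-1)}{\Gamma(r)^2}.
\end{equation}

It remains to find $\|P\|$. Put $\beta=\frac{r+1}2$ and $\chi(y)=y\log|y|-y$. For fixed $s\neq0$, $D(\eps s)$ tends to $D_0(s)=\log|s|-\chi(s+\frac12)+\chi(s-\frac12)$. By Stirling's formula,
\[
\sum_{k\ge0}D_0(s+k)=\log\frac{\sqrt{2\pi}}{|\Gamma(s)|}+\chi(s-\tfrac12).
\]
Counted from the two ends of the arc, the nodes have angles $\pi\pm\eps(\beta+k)$, $k=0,1,\ldots$. Fix $t$ with $\beta\pm t\notin\Z$. By \eqref{eq:D} and dominated convergence, the sum in \eqref{eq:mid} at $y=\pi+\eps t$ tends to $\sum_{k\ge0}\big(D_0(\beta+t+k)+D_0(\beta-t+k)\big)$. Also,
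\[
U_a(\pi+\eps t)=-U_{\pi-a}(\eps t)=-r\log\eps-\chi(\tfrac r2+t)-\chi(\tfrac r2-t)+o(1).
\]
The terms involving $\chi$ cancel, and so
\[
\eps^r|P(-e^{i\eps t})|\longrightarrow\frac{2\pi}{|\Gamma(\beta+t)\Gamma(\beta-t)|}.
\]
By \eqref{eq:dom}, the left-hand side is $O((1+|t|)^{-r})$ for $|t|\le N/2$. Dominated convergence and Ramanujan's beta integral \cite[Eq.~5.13.4]{DLMF} give
\[
\eps^{2r-1}\|P\|^2\longrightarrow2\pi\int_{-\infty}^\infty\frac{\mathrm dt}{\Gamma(\beta+t)^2\Gamma(\beta-t)^2}=2\pi\,\frac{\Gamma(2r-1)}{\Gamma(r)^4}.
\]
Substituting this and \eqref{eq:sum} into \eqref{eq:rankone} proves the lemma.
\end{proof}

\subsection{Slack is fixed and satisfies $r\le\frac12$}
For small slack we work with the Gram matrix, which behaves like a Hilbert matrix. The reduction to a convolution follows the treatment of finite Hilbert matrices by de Bruijn and Wilf \cite{dBW}.

\begin{lemma}\label{lem:small}
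Let $r$ be fixed and $n\to\infty$. If $0<r<\frac12$, then $\smin(V)^2\sim N(1-\sin\pi r)$. If $r=\frac12$, then $\smin(V)^2\sim\pi^4N/(8\log^2N)$.
\end{lemma}

\begin{proof}
Let $g_r(y)=\sin\frac{ry}2\big/\sin\frac y2$, which is positive on $(-2\pi,2\pi)$, and let $K=(g_r(\theta_j-\theta_k))_{j,k=1}^n$. Sum the geometric series in the entries of $VV^*$, and use $n(\theta_j-\theta_k)=2\pi(j-k)-r(\theta_j-\theta_k)$. This shows that $VV^*$ is conjugate to $NI-K$ by a diagonal unitary matrix. As $K$ is symmetric with positive entries,
\begin{equation}\label{eq:gram}
\smin(V)^2=N-\|K\|.
\end{equation}

For $0<b<\pi$, let $\mathcal K_b$ be the operator on $L^2[-b,b]$ with kernel $\frac1{2\pi}g_{1/2}(x-y)$, where $g_{1/2}(y)=1/(2\cos\frac y4)$. Substitute $\tan\frac x4=\tanh u$ and $\tan\frac y4=-\tanh v$. Then $\|\mathcal K_b\|$ is the norm of the operator with kernel $1/(\pi\cosh(u-v))$ on $[-\frac H2,\frac H2]$, where $H=\log\cot\frac{\pi-b}4$. On the whole line,
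\[
\int_{-\infty}^\infty\frac{\cos\tau v}{\pi\cosh(u-v)}\wrt v=\frac{\cos\tau u}{\cosh(\pi\tau/2)} .
\]
Taking $\tau=0$ gives $\|\mathcal K_b\|\le1$.

Now let $H\to\infty$ and $|u|\le H/2$. For $\tau=\pi/H$, the part of the integral with $|v|>H/2$ is at most $O(e^{-H})$, since $\cos\tau v\le0$ for $H/2\le|v|\le3H/2$. For $\tau=\pi/(H+2\sqrt H)$, that part is at least $-O(e^{-\sqrt H})$, and $\cos\tau u\gtrsim H^{-1/2}$. Using the first cosine in the Rayleigh quotient and the second in Schur's test, we obtain
\begin{equation}\label{eq:WH}
\|\mathcal K_b\|=1-\frac{\pi^4}{8H^2}(1+o(1)).
\end{equation}

For $r\le\frac12$, the ratio $\sin\frac{ry}2\big/\sin\frac y4$ is nondecreasing on $(0,2\pi)$, because $t\cot t$ decreases on $(0,\pi)$. Hence $g_r\le\sin(\pi r)\,g_{1/2}$. Since $g_{1/2}$ is convex, $g_{1/2}(\theta_j-\theta_k)$ is at most the mean of $g_{1/2}(x-y)$ over the product of the $j$th and $k$th cells. Testing $\mathcal K_a$ on nonnegative step functions therefore gives
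\begin{equation}\label{eq:Kupper}
\|K\|/N\le\sin(\pi r)\,\|\mathcal K_a\|\le\sin\pi r .
\end{equation}

Suppose $r<\frac12$. For fixed $k$ and $l$,
\[
\frac{K_{n+1-k,\,l}}N\longrightarrow\frac{\sin\pi r}{\pi(k+l-1+r)} .
\]
As $h\to\infty$, the matrix $\big(1/(k+l-1+r)\big)_{k,l=1}^h$ has norm at least $\pi-o(1)$, by the usual test vector $(k^{-1/2})$ for Hilbert's inequality. With \eqref{eq:Kupper}, this gives $\|K\|/N\to\sin\pi r$, and \eqref{eq:gram} proves the first claim.

Suppose $r=\frac12$. Put $h=\lceil\log^3N\rceil$ and $b=a-h\eps$, so that $[-b,b]$ is a union of cells. On $[-2b,2b]$ we have $|(\log g_{1/2})'|\le1/(h\eps)$. Thus $g_{1/2}(x-y)\le e^{1/h}g_{1/2}(\theta_j-\theta_k)$ when $x$ and $y$ lie in cells $j$ and $k$ inside $[-b,b]$. It follows that
\[
e^{-1/h}\|\mathcal K_b\|\le\|K\|/N\le\|\mathcal K_a\|.
\]
Both operators have $H\sim\log N$, so \eqref{eq:WH} and \eqref{eq:gram} prove the second claim.
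\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem \ref{thm:asym}]
Recall that $M(n,\eps)=\|V^{-1}\|$. Part (a) is Lemma \ref{lem:large}. Part (b) follows from Lemmas \ref{lem:fixed} and \ref{lem:small} when $r>0$. When $r=0$, the matrix $V/\sqrt N$ is unitary.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fourier}]
Let $n=\alpha N$ and $\eps=2\pi/N$. Enlarge the smaller of $S$ and $T$ to size $n$, keeping $T$ contiguous. This does not increase $\smin$. Up to unimodular row factors and the order of its columns, the resulting matrix is a square Vandermonde matrix with $\eps$-separated nodes. Since $\|F_{S,T}\|\le\sqrt N$, we get $\kappa(F_{S,T})\le\sqrt N\,M(n,\eps)$, and Theorem \ref{thm:asym}(a) gives the inequality.

In the contiguous square case, $F_{S,T}$ has the same singular values as $V$, so it remains to bound $\|V\|$ from below. Let $f(z)=(1+z)^{n-1}$, for which $\|f\|^2=\binom{2n-2}{n-1}\ge4^{n-1}/(2n)$. Extend the nodes to $N$ equispaced points on the circle. The sum of $|f|^2$ over these points is $N\|f\|^2$, and $|f|^2\le4^{n-1}\cos^{2n-2}\frac{\alpha\pi}2$ at each added point. Hence
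\[
\|V\|^2\ge N\Big(1-2n\cos^{2n-2}\frac{\alpha\pi}2\Big).
\]
We also have $\|V\|^2\ge n\ge\alpha_0N$. Therefore $\log\|V\|=\frac12\log N+O_{\alpha_0}(1/N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:max}]
The function $\alpha\mapsto\frac2\pi\int_0^{\alpha\pi/2}\log\cot t\wrt t$ is strictly concave, with maximum $2G/\pi$ at $\alpha=\frac12$. For $\alpha\in[\frac14,\frac34]$, the upper bound is immediate from Corollary \ref{cor:fourier}. For the other $\alpha<1$, the main term is smaller by at least $cN$ and the error is $O(1)$. For $\alpha=1$, we have $\kappa=1$. For the lower bound, take contiguous $S$ and $T$ of size $\lfloor N/2\rfloor$. Then $\Phi=2GN/\pi+O(1/N)$, and the equality case of Corollary \ref{cor:fourier} applies.
\end{proof}

\end{document}
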